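# Learning AC⁰ Functions from Locally Dependent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The learning theorem of Furst, Jackson, and Smith requires mutually independent input bits. We show that AC⁰ is still learnable in quasi-polynomial time if only distant sets of bits are independent, or nearly so, where distance is measured in an unknown metric of polynomial growth. No graphical model, sampler, or bound on conditional probabilities is assumed. The distributions covered include all exponentially mixing fields on lattices and the outputs of shallow, geometrically local quantum circuits.

## 1 INTRODUCTION

Furst, Jackson, and Smith [FJS91] extended the AC⁰ learning algorithm of Linial, Mansour, and Nisan [LMN93] from the uniform distribution to unknown distributions with mutually independent bits. They asked for which other distributions AC⁰ functions stay close to low-degree polynomials. The independent case is now well understood. Blais, O'Donnell, and Wimmer [BOW10] handled arbitrary product distributions with no dependence on the biases, and Tal [Tal17] found the tight degree bound for uniform inputs.

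Progress on correlated inputs is recent. Chandrasekaran, Gaitonde, Moitra, and Vasilyan [CGMV26] first treated graphical models with strong spatial mixing on graphs of polynomial growth. Feng, Yang, Yu, and Zhang [FYYZ26] treated graphical models that have efficient local samplers. The revised version of [CGMV26] covers most Ising models known to mix rapidly, using a Poincaré inequality that must hold after any set of variables is fixed. All of these results need either a sampler for the distribution or control of its conditional distributions.

In this paper we need neither. Place the variables in a metric space of polynomial growth, such as a lattice of fixed dimension. Assume only that two sets of variables are independent, up to a quasi-polynomially small error, whenever they are more than a polylogarithmic distance apart. We prove that AC⁰ can then be learned to error $\epsilon$ in time $2^{\mathrm{polylog}(n/\epsilon)}$ (Theorem 1). The learner knows neither the distribution nor the metric. With arbitrary labels, its error is within $\epsilon$ of $1+2\theta$ times that of the best circuit, for any fixed $\theta>0$.

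This class contains the product distributions and the graphical models of the first version of [CGMV26]. It also contains distributions with hard global constraints, distributions that no small circuit can sample, and measurement outcomes of quantum circuits. As far as we know, the result is new even for exactly finitely dependent bits on a line. It does not contain the results of [CGMV26, FYYZ26] on expanders and dense graphs.

The paper is arranged as follows. After the definitions we explain the main idea, which is to simulate a circuit by random formulas that skip regularly spaced layers of variables. We then prove that such a simulation exists and derive the learning bound from it. We close with applications, a comparison with earlier work, and some open questions.

## 2 DEFINITIONS AND NOTATION

Boolean functions map $\{0,1\}^n$ to $\{0,1\}$. The input distribution is $q$, its marginal on $A\subseteq[n]$ is $q_A$, and $X$ denotes a sample from $q$. We write $\log$ for $\log_2$. Distances between distributions are in total variation. The letter $\kappa$ denotes a sufficiently large absolute constant, which may differ between statements. Constants in $O(\cdot)$ are absolute through Section 5.

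Fix a metric on $[n]$, and let $V(u)$ be the largest number of variables in a ball of radius $u$. For $r>0$, we call $q$ **$(r,\gamma)$-independent** if $q_{A\cup A'}$ is within $\gamma$ of $q_A\times q_{A'}$ whenever $A$ and $A'$ are at distance greater than $r$. By induction, the joint law of $i+1$ sets at pairwise distance greater than $r$ is then within $i\gamma$ of the product of their laws. A mutually independent $q$ is $(r,0)$-independent for every $r>0$.

The size of a circuit counts its gates and input literals. A **$(d,M)$-formula** is a tree with $d$ alternating levels of AND and OR gates, each of fan-in at most $M$, whose leaves are literals or constants. A circuit of depth $d$ and size $M$ unfolds into such a formula. We assume $n,M\ge2$, $d\ge1$, and $0<\epsilon,\theta\le1/4$, and put
$$\Lambda=d\log\frac{nM}{\epsilon\theta}.$$

A random formula $\mathbf H$ **$(\theta,\epsilon)$-simulates** $g$ if
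$$\Pr_{\mathbf H}[\mathbf H(x)\ne g(x)]\le\theta$$
for all $x$ outside a set of $q$-probability at most $\epsilon$. The two errors play different roles: our degree bounds will involve $1/\theta$ but only $\log(1/\epsilon)$.

## 3 FORMULAS THAT SKIP LAYERS

Sections 3 and 4 work in one direction at a time. Fix a *height* function $\varphi:[n]\to\mathbf Z$ and call its level sets *layers*. We assume that $q$ is **$\gamma$-independent along $\varphi$**. This means that $q_{A\cup A'}$ is within $\gamma$ of $q_A\times q_{A'}$ whenever all heights in $A$ differ by at least 2 from all heights in $A'$.

A formula is **$K$-gapped** if it comes with an *offset* $a\in\{0,\dots,K-1\}$ and reads no variable whose height is congruent to $a$ modulo $K$. The offset of a random formula may be random.

### 3.1 RATIONALE

A gapped formula sees nearly a product distribution, because the slabs between its gaps are nearly independent. Deleting layers to obtain independent pieces is an old device, used in Bernstein's block method and in Baker's shifting technique [Bak94]. The difficulty here is that the target reads every layer. If we overwrite a layer with fresh bits, the target may notice that they do not fit their neighbors.

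We therefore build the gaps one gate at a time. Suppose the inputs of an AND gate already have simulations with closely spaced gaps, each input using its own offsets. We choose a much sparser set of layers that all of them are to skip. For each input separately, we overwrite a window around those layers with fresh samples, ending the window at that input's own gaps. We try many window sizes and many samples, and count the input as true if any trial makes it true.

A false input will usually stay false, by the switching lemma. The danger is an input that is satisfied by the real contents of the window and by hardly any fresh contents. We show that such an input can be guessed without looking inside the window. For an input guessed in this way, the real contents behave like one more fresh sample and are unlikely to satisfy it. Repeating the argument shows that trouble in many windows at once is exponentially unlikely.

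### 3.2 PROPERTIES OF WINDOWS

Fix positive integers $K,R,B,Q$ and let $\ell=(2R+1)K$. Elements of $\mathbf Z_B$ are called *centers*. For a center $v$, an offset $a$, and an integer radius $\rho\le R$, define three sets of variables by their heights modulo $B\ell$:

- The *window* $W_a(v,\rho)$ has heights in $v\ell+(a-\rho K,\ a+\rho K)$.
- The *closed window* $\overline W_a(v,\rho)$ also includes the two endpoints.
- The *zone* $I(v,\rho)$ has heights in $v\ell+[-\rho K,\ (\rho+1)K-1]$.

Zones of different centers are disjoint and do not depend on $a$. We write $I(U,\rho)$ for their union over $v\in U$. For every $a$ and every $\rho\in[R]$,
$$I(v,\rho-1)\subseteq W_a(v,\rho)\subseteq\overline W_a(v,\rho)\subseteq I(v,\rho).\tag{1}$$

Given $a$, $\rho$, and a set $U$ of centers, the *outside* is the set $O$ of variables in none of the closed windows of $U$. A $K$-gapped formula with offset $a$ reads only $O$ and the windows of $U$. Under $q$, the joint law of these $|U|+1$ sets is within $|U|\gamma$ of the product of their laws. We call the passage to this product law *decoupling*.

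Let $Y=(Y^{v,i})$, for $v\in\mathbf Z_B$ and $i\in[Q]$, be independent samples from $q$. For $c\in\{0,\dots,Q\}^{\mathbf Z_B}$, obtain $x^c$ from $x$ by overwriting $W_a(v,\rho)$ with the corresponding bits of $Y^{v,c_v}$ whenever $c_v\ne0$. A vector $c$ given on only some centers is extended by zeros. In the expression $H(x^c)$, the offset is always that of $H$.

## 4 THE GAP LEMMA

This section proves that every constant-depth formula has a gapped simulation. There are four steps:

1. Refilling a few random windows rarely affects a gapped formula.
2. If fresh samples rarely satisfy a formula, its satisfying assignments have a cover of small weight.
3. The real input rarely succeeds in many windows where fresh samples fail.
4. These facts allow the simulation to pass through one gate, and hence through all of them.

### 4.1 RANDOM RESTRICTIONS

We need Håstad's switching lemma [Has86] over a larger alphabet. The proof is Razborov's encoding argument (see [Bea94]), included to fix the constants.

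**Lemma 1** *Consider a formula on $[\sigma]^B$ of depth at most $d$ with at most $\Gamma$ gates, each leaf being a predicate of one coordinate. Let $b\ge1$ be an integer. Independently leave each coordinate free with probability $(8\sigma^2b)^{-d}$, and otherwise fix it uniformly. Then the restricted function has decision tree depth greater than $b$ with probability at most $\Gamma2^{-b}$.*

**Proof:** First take an ordered OR of terms, each prescribing values for at most $b$ coordinates. Let the restriction $\pi$ leave coordinates free with probability $p=1/(8\sigma^2b)$. The canonical decision tree finds the first term not yet falsified and queries its free coordinates. It accepts if the term is satisfied and otherwise repeats.

If this tree has depth greater than $b$, take the first $b$ queries on a long path. They fall into consecutive groups, one per term. Extend $\pi$ to $\pi'$ by giving each of these coordinates the value its term prescribes. For each, record its position in the term, its value on the path, and whether it ends a group. There are at most $(2b\sigma)^b$ possible records.

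The record and $\pi'$ determine $\pi$. Indeed, the first term not falsified by $\pi'$ is the first term on the path, and the record identifies its group. We reset that group to its values on the path and continue. Since $\Pr[\pi]\le(2p\sigma)^b\Pr[\pi']$, the failure probability is at most $(4p\sigma^2b)^b=2^{-b}$.

A gate whose inputs have decision trees of depth at most $b$ is such an OR of terms, or the negation of one. Apply $d$ restrictions in succession and take a union bound over the gates. □

Fix a gapped $H$, together with $x$, $Y$, a center $v$, and a radius $\rho$. A set $U$ of centers **interferes with $v$** if $H(x^c)\ne H(x^{c'})$ for some $c\in\{0,\dots,Q\}^{U\cup\{v\}}$, where $c'$ agrees with $c$ at $v$ and is zero elsewhere. This depends on $U$ only through $U\setminus\{v\}$.

**Lemma 2** *Let $\mathbf H$ be a random $K$-gapped formula of depth at most $d$ with at most $\Gamma$ gates. Let $\sigma=Q+1$, let $b\ge1$ be an integer, and let $0<\eta<1$. Let $U$ contain each center independently with probability*
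$$p\le\frac{\eta}{2\sigma b}(8\sigma^2b)^{-d}.$$
*For each $v$ and $\rho\in[R]$, we have $\Pr_{\mathbf H,Y,U}[U\text{ interferes with }v]\le\eta$ for all $x$ outside a set of probability at most $(2/\eta)(\sigma\Gamma2^{-b}+B\gamma)$.*

**Proof:** Let $U^*$ contain each center other than $v$ independently with probability $(8\sigma^2b)^{-d}$. We may obtain $U\setminus\{v\}$ by subsampling $U^*$ at a rate at most $\eta/(2\sigma b)$. Let $\mathcal D$ be the event that, for some value of $c_v$, the function $H(x^c)$ of $(c_u)_{u\in U^*}$ has decision tree depth greater than $b$.

Outside $\mathcal D$, the $\sigma$ trees together query at most $\sigma b$ centers along their all-zero paths. If $U$ avoids these centers it does not interfere. So the probability of interference at $x$ is at most $\eta/2+\Pr[\mathcal D\mid X=x]$.

To bound $\Pr[\mathcal D]$, fix $H$ and decouple all $B$ windows, at cost $B\gamma$. The real contents of each window and its $Q$ fresh contents now form a list of $\sigma$ independent, identically distributed values. Condition on the outside, on the list at $v$, and on randomly shuffled copies of the other lists. The positions of the real contents in the shuffled lists are independent and uniform. For each $c_v$, the formula $H$ becomes a formula in these positions, and $U^*$ defines a restriction as in Lemma 1. Hence $\Pr[\mathcal D]\le\sigma\Gamma2^{-b}+B\gamma$, and Markov's inequality finishes the proof. □

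### 4.2 UNLIKELY SETS HAVE SMALL COVERS

The next lemma is a weak form of the fractional expectation-threshold theorem [FKNP21]. It follows from Talagrand's duality between covers and spread measures [Tlg10] and a second moment calculation.

**Lemma 3** *Let $\mu$ be a product measure on a finite space $\prod_{v\in U}\Omega_v$, with full support and $1\le|U|\le t$. Let $A$ be a subset of this space, let $\lambda\ge1$, and let $Q\ge2t\lambda$. Draw $Q$ independent samples from each factor. Suppose the resulting grid of $Q^{|U|}$ points meets $A$ with probability at most $1/2$. Then there are functions $w_S:\prod_{v\in S}\Omega_v\to[0,1]$, one for each nonempty $S\subseteq U$, such that*
$$E_\mu[w_S]\le\lambda^{-|S|},\qquad\sum_Sw_S(y_S)\ge1\quad\text{for all }y\in A.$$

**Proof:** Minimize $\sum_S\lambda^{|S|}E_\mu[w_S]$ over nonnegative functions satisfying the second condition. If the minimum is at most 1, truncating the functions at 1 proves the lemma.

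Otherwise, linear programming duality gives a measure $\nu$ on $A$ of mass greater than 1 whose marginals satisfy $\nu_S\le\lambda^{|S|}\mu_S$ for all nonempty $S$. Normalize $\nu$ to mass 1. Let $Z$ be the average of the density $\nu/\mu$ over the grid, so that $E[Z]=1$.

Consider two grid points whose indices agree exactly on $S$. The expected product of their densities is $E_\mu[(\nu_S/\mu_S)^2]\le\lambda^{|S|}$. Such pairs form at most a $Q^{-|S|}$ fraction of all pairs. Therefore
$$E[Z^2]\le(1+\lambda/Q)^t\le e^{1/2}<2.$$
It follows that $\Pr[Z>0]>1/2$, contrary to the hypothesis. □

### 4.3 RELATING THE REAL INPUT TO FRESH SAMPLES

Let $\mathbf H_1,\dots,\mathbf H_M$ be random $K$-gapped formulas. Say that $U$ **repairs** $H$ at $x$ and radius $\rho$ if $H(x^c)=1$ for some $c\in[Q]^U$. Every window of $U$ is overwritten here. Define
$$p_j(x,U,\rho)=\Pr_{\mathbf H_j,Y}[U\text{ repairs }\mathbf H_j\text{ at }x\text{ and radius }\rho].$$
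By (1), this does not depend on the variables in $I(U,\rho-1)$. The following lemma is the central step of the paper.

**Lemma 4** *Let $t,\lambda$ be positive integers, $L=\lfloor\log M\rfloor+1$, $R=tL+1$, and $Q=2t\lambda$. For a set $T$ of $t$ centers, let $\mathcal E_T$ consist of those $x$ for which*

*(a) $\Pr[\mathbf H_j(x)=1]\ge7/8$ for every $j$, and*

*(b) for every nonempty $U\subseteq T$ there is a $j$ with $p_j(x,U,\rho)\le1/8$ for all $\rho\in[R]$.*

*Then $q(\mathcal E_T)\le(4Lt)^t(\lambda^{-t}+Mt^2\gamma)$.*

**Proof:** For nonempty $U\subseteq T$, let
$$J(x,U,\rho)=\{j:\ p_j(x,U,\rho')\le1/8\text{ for all }\rho\le\rho'\le R\}.$$
This set grows with $\rho$ and does not depend on the variables in $I(U,\rho-1)$.

Fix $U$ and $1\le\rho<R$. For a gapped $H$, give each window of $U$ its marginal distribution under $q$, restricted to its support. Let $A$ be the set of fillings of these windows that make $H$ true when the other variables are set as in $x$. The set $A$ depends on $x$ only through the outside.

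If $\Pr_Y[U\text{ repairs }H]\le1/2$, take the functions $w_S$ from Lemma 3, fixing one choice for each $H$ and $A$. Otherwise take $w_S=0$. Write $w^H_S(x)$ for the value of $w_S$ on the real contents of the windows of $S$, taken to be zero outside its domain. Define
$$Z_{U,\rho,S}(x)=\frac1{|J(x,U,\rho+1)|}\sum_{j\in J(x,U,\rho+1)}E_{H\sim\mathbf H_j}\big[w_S^H(x)\big],$$
with value zero if the sum is empty. These functions take values in $[0,1]$ and have three properties.

*First, $Z_{U,\rho,S}$ does not depend on the variables in $I(U\setminus S,\rho-1)$.* The set $J(x,U,\rho+1)$ ignores these variables. By (1), whatever the offset, they lie neither in the outside nor in the windows of $S$.

*Second, if $\Phi$ takes values in $[0,1]$ and does not depend on the variables in $I(U,\rho)$, then*
$$E[\Phi Z_{U,\rho,S}]\le\lambda^{-|S|}E[\Phi]+Mt\gamma.\tag{2}$$
To see this, let $\alpha_j(x)$ be the weight of $j$ in the average defining $Z_{U,\rho,S}$. Fix $j$ and $H$. By (1), the product $\Phi\alpha_j$ is a function of the outside, as is the choice of $w_S$. Decoupling and Lemma 3 give
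$$E[\Phi\alpha_jw^H_S]\le\lambda^{-|S|}E[\Phi\alpha_j]+t\gamma.$$
Average over $H$ and sum over $j$ to obtain (2).

*Third, let $x\in\mathcal E_T$ have positive probability, and let $L<\rho^*\le R$. Then for each nonempty $U\subseteq T$, some $\rho\in[\rho^*-L,\rho^*-1]$ satisfies*
$$\sum_SZ_{U,\rho,S}(x)\ge1/4.\tag{3}$$
Indeed, (b) gives $|J(x,U,\rho^*-L)|\ge1$, while $|J(x,U,\rho^*)|\le M<2^L$. So some $\rho$ in this range has $|J(x,U,\rho)|\ge|J(x,U,\rho+1)|/2$. Take $j\in J(x,U,\rho)$ and draw $H$ from $\mathbf H_j$. By Markov's inequality, $\Pr_Y[U\text{ repairs }H]$ exceeds $1/2$ with probability at most $1/4$. By (a), $H(x)=0$ with probability at most $1/8$. In all other cases $\sum_Sw_S^H(x)\ge1$. The sum in (3) is thus at least $\frac12\cdot\frac58$.

Now consider an ordered partition $S_1,\dots,S_u$ of $T$ into nonempty sets, together with radii $R=\rho_0>\rho_1>\dots>\rho_u$ that decrease by at most $L$ per step. All these radii are at least 1, and there are at most $t^tL^t$ such choices. Put $U_i=S_i\cup\dots\cup S_u$. Repeated use of (3) shows that the sum over all choices of
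$$\prod_{i=1}^uZ_{U_i,\rho_i,S_i}(x)$$
is at least $4^{-t}$ for each $x\in\mathcal E_T$ of positive probability.

By the first property, the factors before the $i$th do not depend on $I(U_i,\rho_i)$. We may therefore remove the factors from last to first using (2). Each product has expectation at most $\lambda^{-t}+Mt^2\gamma$, and Markov's inequality gives the result. □

### 4.4 SIMULATING A FORMULA

We first treat one gate $g=g_1\wedge\dots\wedge g_M$. Let $\mathbf H_1,\dots,\mathbf H_M$ be random $K$-gapped formulas of depth at most $d$ with at most $\Gamma$ gates, where $\Gamma\ge1$. Given $\theta$ and $\epsilon$, set
$$L=\lfloor\log M\rfloor+1,\quad t=\lceil\log(8/\epsilon)\rceil,\quad R=tL+1,\quad s=\lceil16\ln(2M/\theta)\rceil,$$
$$\lambda=\lceil400Lt/\theta\rceil,\quad Q=2t\lambda,\quad\sigma=Q+1,\quad N=\lceil16t/\theta\rceil,\quad\eta=\frac{\theta}{64NRs}.$$
Let
$$B=\lceil2N\sigma b(8\sigma^2b)^d/\eta\rceil,$$
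where $b$ is the least positive integer for which $2^b\ge16MBR\sigma\Gamma/(\eta\epsilon)$. Such a $b$ exists because $B$ grows polynomially in $b$.

Choose a uniformly random center $v$. For every $j\in[M]$, $\rho\in[R]$, and $i\in[s]$, independently draw a formula $H_{j,\rho,i}$ from $\mathbf H_j$ and its own array $Y$. Define
$$\mathbf F(x)=\bigwedge_{j}\ \bigvee_{\rho,\,i}\ \bigvee_{c\in[Q]^{\{v\}}}H_{j,\rho,i}(x^c),\tag{4}$$
where $x^c$ uses radius $\rho$ and the array belonging to $H_{j,\rho,i}$. By (1), $\mathbf F$ reads no variable of $I(v,0)$. It is therefore $B\ell$-gapped, with offset $v\ell$.

**Lemma 5** *Suppose each $\mathbf H_j$ $(\theta/(2Rs),\,\epsilon/(4M))$-simulates $g_j$, and*
$$\gamma\le\min\Big\{\frac{\eta\epsilon}{16MB^2R},\ \frac{\epsilon}{8Mt^2\lambda^t}\Big\}.$$
*Then $\mathbf F$ $(\theta,\epsilon)$-simulates $g$.*

**Proof:** Let $U$ contain each center independently with probability $p=N/B$. Call $x$ *good* if

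- $\Pr[\mathbf H_j(x)\ne g_j(x)]\le\theta/(2Rs)$ for all $j$, and
- $\Pr_{\mathbf H_j,Y,U}[U\text{ interferes with }v]\le\eta$ for all $j$, $v$, and $\rho$.

By the hypothesis and Lemma 2, each condition fails with probability at most $\epsilon/4$.

Suppose $x$ is good and $g(x)=0$. Fix $j$ with $g_j(x)=0$, and fix $\rho$. The set $U$ is nonempty with probability at least $1/2$, and in that case a random element $v$ of $U$ is a uniform center. If $v\ne0$ and some refilling at $v$ changes $\mathbf H_j(x)$, then $U$ interferes with the center 0. So for uniform $v$, the chance that some refilling changes the value is at most $1/B+2\eta\le3\eta$. A union bound over $\rho$ and $i$ gives
$$\Pr[\mathbf F(x)=1]\le Rs\Big(\frac\theta{2Rs}+3\eta\Big)\le\theta.$$

Now suppose $x$ is good and $g(x)=1$. Call a center $v$ *bad* if some index $j_v$ has $p_{j_v}(x,\{v\},\rho)\le1/16$ for every $\rho\in[R]$. If the center chosen for $\mathbf F$ is not bad, then $\mathbf F(x)=0$ with probability at most $M(15/16)^s\le\theta/2$. It remains to show $q(\mathcal B)\le\epsilon/2$, where $\mathcal B$ is the set of good $x$ with $g(x)=1$ and at least $\theta B/2$ bad centers.

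Fix $x\in\mathcal B$. The number of bad centers in $U$ is binomial with mean at least $8t$. By Chebyshev's inequality, it is at least $t$ with probability at least $3/4$.

Say that $U$ *spoils* a bad center $v$ if, for some $\rho$,
$$\Pr_{\mathbf H_{j_v},Y}[U\text{ interferes with }v]>1/16.$$
This has probability at most $16R\eta$ and is independent of whether $v\in U$. The expected number of spoiled bad centers in $U$ is therefore at most $16NR\eta\le1/4$.

So with probability at least $1/2$, the set $U$ contains a set $T$ of $t$ unspoiled bad centers. For such a $T$, any nonempty $U'\subseteq T$, any $v\in U'$, and every $\rho$, the definition of interference gives
$$p_{j_v}(x,U',\rho)\le p_{j_v}(x,\{v\},\rho)+1/16\le1/8.$$
Thus $x\in\mathcal E_T$. The expected number of $t$-subsets of $U$ is at most $(eN/t)^t\le(47/\theta)^t$. Averaging over $x$ and applying Lemma 4,
$$\tfrac12q(\mathcal B)\le(188Lt/\theta)^t(\lambda^{-t}+Mt^2\gamma)\le2^{-t}+\lambda^tMt^2\gamma\le\epsilon/4.$$
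□

**Lemma 6 (Gap Lemma)** *Let $q$ be $\gamma$-independent along $\varphi$, with $\gamma\le2^{-\Lambda^\kappa}$. Every $(d,M)$-formula $g$ is $(\theta,\epsilon)$-simulated by a random $K$-gapped $(d,M')$-formula that reads only variables read by $g$, where*
$$K\le(\Lambda/\theta)^{\kappa d^3},\qquad M'\le M(\Lambda/\theta)^{\kappa d}.$$

**Proof:** Repeat inputs so that every gate has fan-in exactly $M$, and work upward from the leaves. A leaf is already 2-gapped and simulates itself. Use Lemma 5 at AND gates and its De Morgan dual at OR gates, with the same parameters for all gates on one level.

This preserves the depth, the type of the top gate, and the top fan-in. If $g_j$ is a leaf, every formula under the $j$th OR in (4) is that leaf or a constant, so the OR reduces to one leaf. Otherwise the formulas $H_{j,\rho,i}$ have OR gates on top. These merge with the new OR into one gate of fan-in at most $MRsQ$.

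It remains to bound the parameters. Start with $(\theta_d,\epsilon_d)=(\theta,\epsilon)$ at the top. Lemma 5 prescribes $\epsilon_{i-1}=\epsilon_i/(4M)$ and $\theta_{i-1}=\theta_i/(2R_is_i)$. On every level, $t=O(\Lambda)$ and $R=O(\Lambda^2)$, while $s_i=O(\Lambda+\log(1/\theta_i))$. Since $d\le\Lambda$, induction gives $s_i\le\Lambda^{O(1)}$ and $1/\theta_i\le\Lambda^{O(d)}/\theta$.

Hence $\lambda$, $Q$, $N$, and $1/\eta$ are at most $(\Lambda/\theta)^{O(d)}$ on every level, which gives the bound on $M'$. We may take $\Gamma=(M')^d$. Then $b\le\Lambda^{O(1)}$ and $B\le(\Lambda/\theta)^{O(d^2)}$. Each level multiplies $K$ by $B(2R+1)$, which gives the bound on $K$. Finally, both limits on $\gamma$ in Lemma 5 are at least $2^{-\Lambda^{O(1)}}$. □

## 5 LEARNING

The simulation appears only in the analysis. The learner fits a low-degree polynomial and compares it with a threshold. This is the regression method of Kalai, Klivans, Mansour, and Servedio [KKMS08], with hinge loss in place of absolute loss.

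### 5.1 THE ALGORITHM

Define $\mathrm{loss}(z,1)=\max(0,1-z)$ and $\mathrm{loss}(z,0)=\max(0,z)$.

**Algorithm 1** *Given $m$ examples $(x^i,y^i)$ and an integer $k$:*

1. *Use linear programming to find a multilinear polynomial $P$ of degree at most $k$ that minimizes $\sum_i\mathrm{loss}(P(x^i),y^i)$.*
2. *Find $\tau\in[0,1]$ for which the rule $\tilde f(x)=\mathbf 1[P(x)>\tau]$ makes the fewest mistakes on the examples.*
3. *Output $\tilde f$.*

The running time is polynomial in $m$ and $n^k$.

### 5.2 BOUNDS FOR $\epsilon/\delta$ LEARNING

We first apply the Gap Lemma in enough directions to cut the variables into small pieces. The directions come from a theorem of Matoušek [Mat02, Section 15.7]. For each integer $u\ge1$, every $n$-point metric space embeds in $\ell_\infty^D$ with distortion at most $2u-1$, where $D=O(un^{1/u}\log n)$.

**Lemma 7** *Let $q$ be $(r,\gamma)$-independent with $\gamma\le2^{-\Lambda^\kappa}$. Every $(d,M)$-formula is $(\theta,\epsilon)$-simulated by a random formula $\mathbf H$ of depth $d$ with at most $2^{\Lambda^\kappa}$ nodes. For each outcome of $\mathbf H$, the variables it reads split into* boxes *at pairwise distance greater than $r$, each of diameter at most $r(\Lambda/\theta)^{\kappa d^3}$.*

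**Proof:** Taking $u=\lceil\log n\rceil$ gives 1-Lipschitz functions $\psi_1,\dots,\psi_D$, with $D=O(\log^2n)$, such that
$$\mathrm{dist}(i,i')\le2\lceil\log n\rceil\max_e|\psi_e(i)-\psi_e(i')|.$$
Put $\varphi_e=\lfloor\psi_e/r\rfloor$. Variables whose $\varphi_e$-heights differ by at least 2 are more than $r$ apart, so $q$ is $\gamma$-independent along $\varphi_e$.

For $e=1,\dots,D$ in turn, replace each outcome of the current random formula by its simulation along $\varphi_e$. Use Lemma 6 with errors $\theta/(2D)$ and $\epsilon\theta/(2D^2)$. No new variables are read, so earlier gaps persist.

The depth stays $d$. If the earlier applications had parameter at most $\Lambda^{\kappa'}$ in place of $\Lambda$, the fan-in bound shows that the next has parameter $O(\kappa'\Lambda^5)$. This is at most $\Lambda^{\kappa'}$ for a large constant $\kappa'$. Thus every application is permitted, the final size is at most $2^{\Lambda^{O(1)}}$, and all gap periods are at most some $K\le(\Lambda/\theta)^{O(d^3)}$.

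At each stage, consider the probability that $x$ lies in the exceptional set of the outcome being replaced. By Markov's inequality, this exceeds $\theta/(2D)$ only on a set of $x$ of probability at most $\epsilon/D$. For other $x$, the stage changes the value with probability at most $\theta/D$. Summing over the stages proves the simulation claim.

Finally, put two variables read by an outcome in the same box if, in every direction, no gap lies between their heights. Different boxes are more than $r$ apart. Within a box each $\psi_e$ varies by at most $Kr$, so the diameter is at most $2\lceil\log n\rceil Kr$. □

The boxes are nearly independent, so known results apply to each outcome. We use the main lemma of [LMN93]: for a circuit of depth $d$ and size $\Gamma$, the squared uniform-distribution Fourier coefficients of degree greater than $k_0$ sum to at most $2\Gamma\,2^{-k_0^{1/d}/20}$. We transfer this to the boxes by the two-sample device of [BOW10].

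**Lemma 8** *Let $f$ have a circuit of depth $d$ and size $M$, and let $q$ be $(r,\gamma)$-independent. Suppose*
$$\gamma\le2^{-\Lambda^{\kappa d}},\qquad k\ge\Lambda^{\kappa d}\,V\!\big(r(\Lambda/\theta)^{\kappa d^3}\big).\tag{5}$$
*Then there are a function $h:\{0,1\}^n\to[0,1]$ and a polynomial $P_0$ of degree at most $k$ with*
$$\Pr_q[|h-f|>\theta]\le\epsilon,\qquad E_q[(P_0-h)^2]\le\epsilon^2,\qquad|P_0|\le(2n+1)^k.$$

**Proof:** Take $\mathbf H$ from Lemma 7, let $\Gamma$ bound its number of nodes, and put $h(x)=E[\mathbf H(x)]$. This gives the first claim. Set
$$k_0=\lceil(20\log(8\Gamma/\epsilon^2))^d\rceil\le\Lambda^{O(d)}.$$

Fix an outcome $H$, and let $\mu$ be the product of the marginals of $q$ on its boxes. Write $H=\sum_SH_S$ for the orthogonal decomposition under $\mu$, indexed by sets of boxes [OD14, Chapter 8]. Each $H_S$ depends only on the boxes in $S$, and inclusion–exclusion gives $|H_S|\le2^{|S|}$ everywhere. If a second input is formed by keeping each box with probability $\alpha$ and resampling it otherwise, the expected product of the two values of $H$ is $\sum_S\alpha^{|S|}\|H_S\|_\mu^2$.

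Draw $X^0,X^1$ independently from $\mu$. For a string $z$ with one bit per box, let $G(z)$ be the value of $H$ when box $i$ is taken from $X^{z_i}$. Then $G$ has depth at most $d$ and size at most $\Gamma$. Evaluate $G$ at two uniform strings that agree independently in each place with probability $(1+u)/2$. Taking the expected product gives
$$E\sum_Su^{|S|}\hat G(S)^2=\sum_S\Big(\frac{1+u}2\Big)^{|S|}\|H_S\|_\mu^2.$$
Sum the coefficients of $u^i$ over $i>k_0$. On the right, each $S$ with $|S|>2k_0$ contributes at least half of $\|H_S\|_\mu^2$. The left side is at most $\epsilon^2/4$. Hence $P_H=\sum_{|S|\le2k_0}H_S$ satisfies $E_\mu[(H-P_H)^2]\le\epsilon^2/2$.

The degree of $P_H$ is at most $2k_0$ times the size of the largest box, and so at most $k$. Also $|P_H|\le(2n+1)^{2k_0}$. The true law of the boxes is within $n\gamma$ of $\mu$, so (5) gives
$$E_q[(H-P_H)^2]\le\epsilon^2/2+n\gamma\big(1+(2n+1)^{2k_0}\big)^2\le\epsilon^2.$$
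Take $P_0=E[P_{\mathbf H}]$ and use convexity. □

We can now state the main result. The labels may be arbitrary, and $\mathrm{opt}$ denotes the least error of a circuit of depth $d$ and size $M$.

**Theorem 1** *There is an absolute constant $\kappa$ with the following property. Let the examples be independent draws from a distribution on $\{0,1\}^n\times\{0,1\}$ whose input marginal is $(r,\gamma)$-independent, with $\gamma\le2^{-\Lambda^{\kappa d}}$. With probability at least $1-\delta$, Algorithm 1 returns a hypothesis of error at most*
$$(1+2\theta)\,\mathrm{opt}+6\epsilon,$$
*provided that*
$$k\ge\Lambda^{\kappa d}\,V\!\big(r(\Lambda/\theta)^{\kappa d^3}\big),\qquad m\ge n^{\kappa k}\epsilon^{-2}\log(2/\delta).$$

**Proof:** Apply Lemma 8 to an optimal circuit $f$. The function $(h-\theta)/(1-2\theta)$ has loss zero when the label is $f(x)$ and $|h(x)-f(x)|\le\theta$. Its loss never exceeds $(1-\theta)/(1-2\theta)\le1+2\theta$. The loss is 1-Lipschitz, so the polynomial $P^*=(P_0-\theta)/(1-2\theta)$ has expected loss at most
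$$(1+2\theta)(\mathrm{opt}+\epsilon)+2\epsilon\le(1+2\theta)\,\mathrm{opt}+4\epsilon.$$

The loss of $P^*$ is bounded by $n^{O(k)}$. By Hoeffding's inequality, with probability at least $1-\delta/2$ its average loss on the examples is at most $(1+2\theta)\,\mathrm{opt}+5\epsilon$. The polynomial found in Step 1 does at least as well.

A threshold chosen uniformly from $[0,1]$ errs on an example with probability at most the loss on that example. So the rule found in Step 2 has empirical error at most $(1+2\theta)\,\mathrm{opt}+5\epsilon$. Thresholds of degree-$k$ polynomials have VC dimension $n^{O(k)}$. By uniform convergence [AB99], with probability at least $1-\delta/2$ all their empirical errors are within $\epsilon$ of their true errors. □

Say that the metric has *polynomial growth* if $V(u)\le(2+u)^{O(1)}$. Fix $d$ and $\theta$, and suppose $M$ is polynomial in $n$ and $r$ is polylogarithmic in $n/\epsilon$. Under polynomial growth, $k$ is then polylogarithmic, and for fixed $\delta$ the running time is $2^{\mathrm{polylog}(n/\epsilon)}$.

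The setting of [FJS91] has $\mathrm{opt}=0$, $\gamma=0$, and $r$ arbitrarily small. The factor $V$ is then 1, and $k=\Lambda^{O(d)}$ whatever the biases.

## 6 APPLICATIONS

In this section the depth is fixed and the metric is the distance in a graph of polynomial growth.

### 6.1 MIXING RANDOM FIELDS

Suppose the joint law of any two sets more than $r$ apart is within $n^{O(1)}e^{-r/\xi}$ of a product, for every $r$, with $\xi$ at most polylogarithmic. Taking $r=\xi\Lambda^{O(d)}$ in Theorem 1 gives quasi-polynomial learning.

For Gibbs measures, this assumption follows from weak spatial mixing, and hence from strong spatial mixing. It also survives hiding some variables, or replacing each by an independently randomized function of a bounded neighborhood. These operations generally destroy the Markov property.

Lemma 8 also gives $E_q[(f-P_0)^2]=O(\theta^2+\epsilon)$. So for these distributions, projection onto polynomials of polylogarithmic degree achieves any inverse polylogarithmic error. This is the projection that [FJS91] proposed to compute by Gram–Schmidt orthogonalization, and conjectured to be accurate for many natural distributions.

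### 6.2 SHALLOW QUANTUM CIRCUITS

Start with a product state, apply $\Delta$ layers of two-qubit gates along edges of the graph, and measure each qubit. Sets more than $2\Delta$ apart have disjoint backward light cones. The outcome is therefore $(2\Delta,0)$-independent. For polylogarithmic $\Delta$, Theorem 1 gives a classical quasi-polynomial learner that needs no knowledge of the quantum circuit.

There is also a lower bound. Slote [Slo24] conjectured that an AC⁰ function of the outcomes of a constant-depth quantum circuit cannot approximate the parity of that circuit's inputs. He proved this without ancillas, and for AC⁰ circuits of linear size. We obtain the geometrically local case, with ancillas and polynomial size. His conjecture allows arbitrary connectivity, which we do not handle.

**Corollary 1** *Let a circuit as above act on a uniformly random input $z\in\{0,1\}^{n_0}$ and $n_0^{O(1)}$ ancillas in state $|0\rangle$, with $\Delta=n_0^{o(1)}$. Let $X$ be the measurement outcome. Then every AC⁰ function $f$ satisfies*
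$$\big|E[(-1)^{f(X)+z_1+\dots+z_{n_0}}]\big|\le n_0^{-\Omega(1)}.$$

**Proof:** Averaged over $z$, the initial state is a product state, so Lemma 8 applies to $X$. Take $\theta=\epsilon=n_0^{-\alpha}$, with a constant $\alpha>0$ small enough that $kV(\Delta)<n_0$ for large $n_0$. The expectation given $z$ of a monomial of degree at most $k$ depends on at most $kV(\Delta)$ input bits. Thus $P_0(X)$ is uncorrelated with parity. The correlation in the statement is therefore at most $2E|f-P_0|\le2(\theta+2\epsilon)$. □

## 7 COMPARISON OF APPROACHES

The advantage of our approach is that it assumes nothing about $q$ after conditioning. An example shows how much this allows. Let $G$ be any Boolean function on $n_1=n/3$ bits. Draw $w,u\in\{0,1\}^{n_1}$ uniformly subject to $u_1\oplus\dots\oplus u_{n_1}=G(w)$. Write the triples $(w_i,\ w_i\oplus w_{i+1},\ u_i)$ in a row, with $w_{n_1+1}=0$.

Two nonempty sets more than 5 positions apart involve disjoint bits of $w$, and together they miss some $u_i$. The distribution is therefore $(5,0)$-independent. No two points of its support differ in exactly one bit, so the Poincaré inequality used in [CGMV26] fails. By counting, for most $G$ no circuit of size $2^{o(n)}$ samples it to within distance $1/10$. The indirect method of [FJS91] and its descendants, which rely on samplers, also do not apply.

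The earlier methods have advantages of their own. Those of [CGMV26, FYYZ26] cover graphs on which our factor $V$ is as large as $n$. For product distributions, the known degree bounds have smaller exponents. Our agnostic guarantee also becomes $\mathrm{opt}+O(\epsilon)$ only on taking $\theta=\epsilon$, which makes the degree polynomial in $1/\epsilon$.

Some dependence on $V$ in Lemma 8 is necessary. There are two distributions on $n'$ bits that agree on all marginals of size $\Omega(\sqrt{n'})$ but that OR distinguishes with constant advantage [BDF+22]. Under their equal mixture, OR has no accurate approximation of degree $o(\sqrt{n'})$. Placing this mixture inside one ball of radius $r/2$, with all other bits constant, gives an $(r,0)$-independent distribution that requires degree $\Omega(\sqrt{V(r/2)})$.

## 8 OPEN QUESTIONS

Is AC⁰ learnable in quasi-polynomial time under every distribution with a dependency graph of bounded degree? The Gap Lemma holds on every graph. On an expander, however, its gaps are too far apart to produce small boxes.

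Under polynomial growth, can the mean square error be reduced to $\epsilon$ with degree polylogarithmic in $n/\epsilon$? Our proof reaches this degree only with a constant margin $\theta$, which is enough for classification. A positive answer would remove the factor $1+2\theta$ from Theorem 1 and strengthen Corollary 1.
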